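# The emptying threshold in overfitted mixtures with a growing number of components

Claude

*Autonomous unpublished manuscript*

**Summary.** Suppose that a mixture with a fixed number $k$ of components, each with a $d$-dimensional parameter, is fitted to data from a smaller mixture. Rousseau and Mengersen showed that a Dirichlet prior with parameter $\alpha<d/2$ empties the extra components. We let $k$ grow with the sample size $n$, for smooth kernels on a compact parameter set that satisfy a moment condition and a strong identifiability condition. If $k\asymp n^\kappa$ with $0<\kappa<1/3$, emptying occurs if and only if $\alpha<d/2-2\kappa/(1+\kappa)$. More generally, for every $\alpha$ we give a critical order of $k$ at and beyond which emptying fails. Below it we obtain the exact rate of emptying and, for $d/2-1<\alpha<d/2$, a stable limit law; these two results need a non-degeneracy condition when $\alpha<d/2-3/4$. For fixed $k$ and the same kernels we settle the intermediate case that Rousseau and Mengersen left open.

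*Keywords*: Dirichlet prior; Mixture models; Overfitting; Phase transition; Posterior concentration; Stable law

## 1. Introduction

A common way to avoid estimating the order of a mixture is to fit many components and let the prior remove those that are not needed (Malsiner-Walli *et al.*, 2016). The fitted model is

$$f_G(x)=\sum_{j=1}^k p_jg_{\gamma_j}(x),\qquad G=\sum_{j=1}^kp_j\delta_{\gamma_j},\qquad \gamma_j\in\Gamma\subset\mathbb R^d,\tag{1}$$

with parameter $\theta=(p_j,\gamma_j)_{j\le k}$. The observations $X^n=(X_1,\dots,X_n)$ are independent with density

$$f_0=f_{G_0},\qquad G_0=\sum_{i=1}^{k_0}p_i^0\delta_{\gamma_i^0},\qquad p_i^0>0,\quad k_0<k.\tag{2}$$

Let $p_{(1)}\ge\dots\ge p_{(k)}$ be the ordered weights and $W=\sum_{j>k_0}p_{(j)}$ the extra mass. For fixed $k$ and a Dirichlet $\mathcal D(\alpha_1,\dots,\alpha_k)$ prior, Rousseau and Mengersen (2011) proved, up to possible logarithmic factors, that $W$ is $O(n^{-1/2})$ under the posterior if $\max_j\alpha_j<d/2$, and stays away from 0 if $\min_j\alpha_j>d/2$. They left open the case $\min_j\alpha_j\le d/2\le\max_j\alpha_j$.

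Later work on this threshold has also kept $k$ fixed. Yamazaki (2012) and Watanabe and Watanabe (2022) described the corresponding transition of the marginal likelihood for two-component binomial and multinomial mixtures. Alamichel *et al.* (2022) applied the emptying theorem to finite approximations of nonparametric priors. Weak limits are known for maximum likelihood (Le *et al.*, 2026) and for variational approximations, which have a different threshold (Pham *et al.*, 2026).

Results for models of unbounded size concern other priors. Guha *et al.* (2021) and Ohn and Lin (2023) put a prior on $k$. The work closest to ours is that of Ascolani (2026), who showed that the extra mass in a Dirichlet process location mixture is at most $n^{-1/2+\varepsilon}$. That prior corresponds to $\alpha_j$ of order $1/k$.

Since $k_0$ is unknown, the way to guarantee that eventually $k>k_0$ is to let $k$ increase with $n$. We ask how fast it may increase when $\alpha_j=\alpha$ is held fixed. The answer is more restrictive than the condition $k=o(n)$, which suffices for density estimation. For example, in a bivariate Gaussian location mixture with $\alpha=1/2$, the extra components are emptied if and only if $k=o(n^{1/3})$. When $n^{1/3}\ll k\ll n$ the density is still estimated consistently, but *every* fitted weight tends to 0.

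Section 2 states the results, Section 3 gives examples and Section 4 lists what remains open. The proofs are in the appendices.

## 2. Emptying of the extra components: main results

### 2.1. Assumptions and notation

We write $dx$ for the dominating measure, $F_0(v)=\int vf_0\,dx$, and $\mathbb P_n$ for the empirical measure. The inner product and norm of $L^2(F_0)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. For a function $\varphi$ on $\Gamma$, let $G\varphi=\int\varphi\,dG$, and let $\|\varphi\|_{(m)}$ be the largest supremum norm of its partial derivatives of order $0,\dots,m$. For $v\in L^2(F_0)$ put
$$\psi_v(\gamma)=\int v(x)g_\gamma(x)\,dx .$$

The prior is $\pi$, the posterior is $P^\pi(\cdot\mid X^n)$, and $\bar P_n=E_0P^\pi(\cdot\mid X^n)$. We write $Y_n\to_\pi0$ for convergence in $\bar P_n$-probability. We write $Y_n\asymp_\pi a_n$ if both $Y_n/a_n$ and $a_n/Y_n$ are tight under $\bar P_n$.

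*Assumption 1. Regularity:* $\Gamma$ is compact and convex, and the $\gamma_i^0$ are distinct interior points. For every $x$, the map $\gamma\mapsto g_\gamma(x)$ is positive and five times continuously differentiable near $\Gamma$.

*Assumption 2. Integrability:* for some $\delta>0$ we have $F_0(B^2)<\infty$, where
$$B(x)=\|g_\cdot(x)\|_{(5)}/\underline f(x),\qquad \underline f(x)=\sum_{i\le k_0}\inf_{|\gamma-\gamma_i^0|\le\delta}g_\gamma(x).$$

*Assumption 3. Strong identifiability:* every polynomial in $\gamma$ is a limit in $\|\cdot\|_{(2)}$ of functions $\psi_v$ with $v\in L^2(F_0)$.

*Assumption 4. Prior:* the weights are $\mathcal D(\alpha_1,\dots,\alpha_k)$. Independently of them, the $\gamma_j$ are independent with a continuous positive density $h$ on $\Gamma$.

Assumption 2 gives $\|\psi_v\|_{(4)}\le C\|v\|$. Assumption 3 is a form of second-order identifiability that does not involve $k$. It holds whenever each monomial in $\gamma$ has an unbiased estimator in $L^2(F_0)$. Rousseau and Mengersen (2011) allow non-compact $\Gamma$, weaker integrability and somewhat more general priors, so our theorems do not contain theirs in its full generality.

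Some statements involve a deterministic function. For $0<\alpha<d/2$, consider

$$\Phi(v)=\tfrac12\|v\|^2+\log\int_\Gamma\psi_v^{-\alpha}h\,d\gamma\quad\text{on}\quad\mathcal C=\{v\in L^2(F_0):F_0(v)=0,\ \psi_v\ge0\text{ on }\Gamma\}.\tag{3}$$

Lemma 4 shows that $\Phi$ has a unique minimizer $v_*$. Put $\psi_*=\psi_{v_*}$ and $H_i=\nabla^2\psi_*(\gamma_i^0)$. These matrices are positive semidefinite.

*Condition (H):* $H_1,\dots,H_{k_0}$ are positive definite.

By lemma 4, condition (H) is automatic when $\alpha\ge d/2-3/4$, and hence whenever $d=1$.

### 2.2. Main result: a growing number of components

Let $\beta=d/2-\alpha$. Define the critical size $k_n^*$ and the rate $w_n$ as follows.

| | $\beta<0$ | $\beta=0$ | $0<\beta<1$ | $\beta=1$ | $\beta>1$ |
|---|---|---|---|---|---|
| $k_n^*$ | $1$ | $\log n$ | $n^{\beta/(2-\beta)}$ | $n/\log^2n$ | $n$ |
| $w_n$ | | | $k^{1/\beta-1/2}n^{-1/2}$ | $(k/n)^{1/2}\log k$ | $(k/n)^{1/2}$ |

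**Theorem 1.** Suppose that assumptions 1–4 hold, that all $\alpha_j$ equal a fixed $\alpha>0$, and that $k=k_n\to\infty$.

(a) If $\liminf k/k_n^*>0$, then $W\asymp_\pi1$. If $k/k_n^*\to\infty$ and $k=o(n)$, then $p_{(1)}\to_\pi0$.

(b) Let $k/k_n^*\to0$, and suppose that $\beta\le3/4$ or that condition (H) holds. Then $W\to_\pi0$. More precisely,
$$\log(1/W)\asymp_\pi\frac{\log n}{k}\quad\text{if }\beta=0,\qquad W\asymp_\pi w_n\quad\text{if }\beta>0 .$$
If $0<\beta<1$, the posterior law of $W/w_n$ converges to a positive $\beta$-stable law: for each $s>0$, in probability,

$$E^\pi(e^{-sW/w_n}\mid X^n)\to\exp\Big\{-K\int_0^\infty(1-e^{-st})t^{-1-\beta}dt\Big\},\tag{4}$$

where
$$K=\frac{(2\pi)^{d/2}}{z}\sum_{i\le k_0}\frac{h(\gamma_i^0)}{(\det H_i)^{1/2}},\qquad z=\int_\Gamma\int_0^\infty t^{\alpha-1}e^{-t\psi_*(\gamma)}h(\gamma)\,dt\,d\gamma .$$

(c) If $\beta>1/2$ and $k=o(n^{1/3})$, then $W\to_\pi0$ whether or not condition (H) holds.

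For $0<\beta<1$, the inequality $\kappa<\beta/(2-\beta)$ is equivalent to $\beta>2\kappa/(1+\kappa)$. The three parts therefore give the following.

**Corollary 1.** In the setting of theorem 1, let $k\asymp n^\kappa$ with $0<\kappa<1/3$. Then
$$W\to_\pi0\quad\Longleftrightarrow\quad\alpha<\frac d2-\frac{2\kappa}{1+\kappa}.$$
The equivalence holds for all $\kappa\in(0,1)$ if $\alpha\ge d/2-3/4$ or if condition (H) holds.

The proof is in Appendix A; here is an informal account. The posterior concentrates at distance $r=(k/n)^{1/2}$ from $f_0$, where the log-likelihood has slope $\lambda=nr$. Detaching a weight $p$ from a component and moving it by $\xi$ then costs about $\lambda p|\xi|^2$. Integrating over $\xi$ suggests that each extra weight has density proportional to $p^{\alpha-1}(1+\lambda p)^{-d/2}$, which has tail index $\beta$. The table records when, and how fast, a sum of $k$ such variables tends to 0.

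The fixed-$k$ proof bounds the numerator and denominator of the posterior separately. This loses a factor $C^k$, which is too much here. We instead compare the posteriors with $k$ and $k-1$ components through an exact identity based on a split and merge move, of the type that Richardson and Green (1997) used for simulation. The resulting picture resembles condensation in random partitions (see Stufler (2022)).

### 2.3. A fixed number of components: the intermediate case

**Theorem 2.** Suppose that assumptions 1–4 hold, that $k$ is fixed and that $\alpha_1\ge\dots\ge\alpha_k>0$. For the indices $j>k_0$ the following statements hold.

(a) If $\alpha_j>d/2$, then $p_{(j)}\asymp_\pi1$.

(b) If $\alpha_j<d/2$, then $p_{(j)}\asymp_\pi n^{-1/2}$.

(c) Suppose that $m\ge1$ of these indices have $\alpha_j=d/2$. The joint posterior law of the corresponding variables $-2\log p_{(j)}/\log n$ converges weakly, in probability, to that of the order statistics of $m$ independent uniform variables on $(0,1)$.

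Thus emptying occurs if and only if $\alpha_{k_0+1}\le d/2$, whatever the $k_0$ largest parameters are. Rousseau and Mengersen conjectured that the posterior does not settle down when all $\alpha_j=d/2$. Part (c) shows that the extra weights then do vanish, but at a polynomial rate with a random exponent.

## 3. Examples

### 3.1. Gaussian location mixtures

Let $g_\gamma$ be the $\mathcal N_d(\gamma,I)$ density, with $\Gamma$ as in assumption 1. Then $B(x)\le Ce^{C|x|}$, and the Hermite polynomials are unbiased for the monomials in $\gamma$. Assumptions 1–3 therefore hold. The critical size is $n^{1/7}$ for $(d,\alpha)=(1,1/4)$, $\log n$ for $(1,1/2)$ and $n^{1/3}$ for $(2,1/2)$.

If $k_0=1$, condition (H) holds for all $d$ and all $\alpha<d/2$. To see this, take $\gamma_1^0=0$, a unit vector $e$ and $v(x)=(e^{\mathrm T}x)^2-1$. Then $\psi_v(\gamma)=(e^{\mathrm T}\gamma)^2$, so $v\in\mathcal C$. Inequality (14) below gives $e^{\mathrm T}H_1e=\langle v_*,v\rangle>0$.

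### 3.2. Poisson mixtures

Let $g_\gamma$ be the Poisson law with mean $\gamma$ in a compact subinterval of $(0,\infty)$. Again $B(x)\le Ce^{Cx}$, and the falling factorials of $x$ are unbiased for the powers of $\gamma$. Since $d=1$, theorem 1 applies for every $\alpha$ without condition (H). For $\alpha<1/2$ the critical size is $n^{(1-2\alpha)/(3+2\alpha)}$.

## 4. Discussion

The rule $\alpha<d/2$ does not protect against an arbitrarily generous choice of $k$. For $0<\beta\le3/4$ and $k$ below the critical size, the extra mass exceeds $n^{-1/2}$ by the factor $k^{1/\beta-1/2}$. This factor grows very quickly when $\alpha$ is close to $d/2$, so $\alpha$ and $k$ should be chosen together.

One case of theorem 1 is unresolved. If $\beta>3/4$ and condition (H) fails, we prove emptying for $k=o(n^{1/3})$ and its failure from order $k_n^*$ onwards, but we do not locate the transition between them. Non-compact parameter sets are not covered. Nor are location–scale Gaussian mixtures, for which the heat equation contradicts assumption 3 (see Ho and Nguyen (2016)).

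## Appendix A: Proof of theorem 1

Positive constants $c,C$ do not depend on $n$ or $k$. Except at the end of Section A.3 we assume $k=o(n)$. Put
$$r=(k/n)^{1/2},\qquad\lambda=nr=k/r,\qquad D=dk_0+k_0-1 .$$

Let $V_i$ be the Voronoi cell of $\gamma_i^0$ in $\Gamma$, let $\rho(\gamma)=\min_i|\gamma-\gamma_i^0|$, and write $\rho_j=\rho(\gamma_j)$. Let $N_i$ be the ball of radius $\delta$ about $\gamma_i^0$, and $N=\bigcup_iN_i$. Assumption 2 remains true when $\delta$ is reduced. We take $\delta\le1$ so small that the ball of radius $2\delta$ about $\gamma_i^0$ lies in $V_i$ and, when condition (H) holds, $\nabla^2\psi_*\succeq cI$ on $N$.

Lemmas 1–3 also apply in the setting of theorem 2.

### A.1. Local geometry and the likelihood

Define $\|G-G'\|_*=\sup\{|(G-G')\varphi|:\|\varphi\|_{(2)}\le1\}$ and
$$\ell(G)=\sum_i|G(V_i)-p_i^0|+\sum_i\Big|\int_{V_i}(\gamma-\gamma_i^0)\,dG\Big|+G\rho^2 .$$
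For location mixtures, an inequality of the following kind, uniform in the order, is due to Gassiat and van Handel (2014).

**Lemma 1.** There are finitely many bounded functions $\chi_l$ such that, for every probability measure $G$ on $\Gamma$,

$$\ell(G)\asymp\|G-G_0\|_*\le C\max_l\Big|\int\chi_l(f_G-f_0)\,dx\Big|.\tag{5}$$

There is also $v_\circ\in\mathcal C$ with $\psi_{v_\circ}\ge c\rho^2$.

*Proof.* Taylor expansion in each cell gives $\|G-G_0\|_*\le C\ell(G)$.

Let $q_0=\prod_i|\gamma-\gamma_i^0|^2$, so that $q_0\asymp\rho^2$. Let $q_l$, $1\le l\le k_0(d+1)$, be polynomials whose values and gradients at the true atoms run through the canonical basis. Up to $O(G\rho^2)$, the numbers $(G-G_0)q_l$ with $l\ge1$ are the mass differences and first moments appearing in $\ell(G)$. Also $G\rho^2\le C(G-G_0)q_0$. Hence
$$\ell(G)\le C\max_{l\ge0}|(G-G_0)q_l|\le C\|G-G_0\|_* .$$

Bounded functions are dense in $L^2(F_0)$, so assumption 3 gives bounded $\chi_l$ with $\|\psi_{\chi_l}-q_l\|_{(2)}\le\varepsilon$. Replacing $q_l$ by $\psi_{\chi_l}$ causes an error of at most $\varepsilon\|G-G_0\|_*$. For small $\varepsilon$ this can be absorbed, which proves (5).

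Finally, subtract from $\chi_0$ a combination of the other $\chi_l$, with coefficients $O(\varepsilon)$, so that the resulting $\psi_{v_\circ}$ and its gradient vanish at the true atoms. Then $|\psi_{v_\circ}-q_0|\le C\varepsilon\rho^2$ and $F_0(v_\circ)=G_0\psi_{v_\circ}=0$. ∎

Let $U_M$ be the convex set of probability measures with $\|G-G_0\|_*\le Mr$. On $U_M$ we have $G\rho^2=O(r)$ and $G(N_i)=p_i^0+O(r)$, so $f_G\ge c\underline f$ for large $n$. Put
$$l_n(G)=n\mathbb P_n\log\frac{f_G}{f_0},\qquad u_G=\frac{f_G-f_0}{rf_0},\qquad\Psi_G(\gamma)=\frac1r\,\mathbb P_n\Big(1-\frac{g_\gamma}{f_G}\Big).$$
The last is a multiple of the gradient function of Lindsay (1983). By (5) and assumption 2,
$$\|G-G_0\|_*\le Cr\|u_G\|,\qquad\|u_G-u_{G'}\|\le C\|G-G'\|_*/r .$$
Differentiation along a segment gives

$$l_n(G')-l_n(G)=-\lambda\int_0^1(G'-G)\Psi_{G+s(G'-G)}\,ds.\tag{6}$$

**Lemma 2.** For fixed $M$, $\sup_{U_M}\|\Psi_G\|_{(4)}\le O_P(k^{-1/2})+CM\,\mathbb P_n(B^2)$. If $k\to\infty$ then, uniformly on $U_M$,

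$$\|\Psi_G-\psi_{u_G}\|_{(2)}=o_P(1),\qquad l_n(G)=-\tfrac k2\|u_G\|^2+o_P(k).\tag{7}$$

*Proof.* We use two standard facts about classes of functions indexed by a compact Euclidean set (van der Vaart (1998), examples 19.7 and 19.8). A square integrable class that is Lipschitz in the index, with a square integrable Lipschitz constant, is Donsker. A class that is continuous in the index and has an integrable envelope is Glivenko–Cantelli.

We have $\Psi_G=\Psi_{G_0}+\mathbb P_n(g_\gamma u_G/f_G)$. The functions $1-g_\gamma/f_0$ and their derivatives in $\gamma$ are centred, so the first fact gives $\|\Psi_{G_0}\|_{(4)}=O_P(k^{-1/2})$. Since $|u_G|\le CMB$, the first claim follows.

Replacing $f_G$ by $f_0$ in the second term changes it, in $\|\cdot\|_{(2)}$, by at most $C\,\mathbb P_n\{B^2(1\wedge rB)\}=o_P(1)$. The remaining difference from $\psi_{u_G}(\gamma)$ is
$$\frac1r\int(\mathbb P_n-F_0)\Big(\frac{g_\gamma g_{\gamma'}}{f_0^2}\Big)\,(G-G_0)(d\gamma').$$
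This is $o_P(1)$ in $\|\cdot\|_{(2)}$, by the second fact applied to the derivatives of order at most 2 in each of $\gamma$ and $\gamma'$. The expansion of $l_n$ follows from (6) and the identity $(G-G_0)\psi_v=r\langle u_G,v\rangle$. ∎

### A.2. Concentration at rate $r$

**Lemma 3.** We have $\lim_{M\to\infty}\limsup_n\bar P_n(U_M^{\mathrm c})=0$. If $k\to\infty$, then $\bar P_n(U_M^{\mathrm c})\to0$ for a fixed large $M$.

*Proof.* We follow the testing scheme of Ghosal *et al.* (2000). Let $\Pi(s)=\pi\{\ell(G)\le s\}$ and $s_0=\min_ip_i^0/2$. We first show that

$$\Pi(ts)\le(Ct)^{Ck}\,\Pi(s),\qquad t\ge1,\quad s\le s_0.\tag{8}$$

Suppose that $ts\le s_0$, and fix the allocation of the labels to the cells. Use as coordinates the cell masses $m_i$, the proportions within each cell, and the locations. Contract each $m_i$ towards $p_i^0$, and each location towards the true atom of its cell, by the factor $1/(3t)$.

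This map is injective and has Jacobian $(3t)^{-(dk+k_0-1)}$. It changes each $m_i$ by a factor between $1/3$ and $3$. It therefore sends $\{\ell\le ts\}$ into $\{\ell\le s\}$, and it changes the prior density by a factor of at least $C^{-k}$. This proves (8) when $ts\le s_0$.

The remaining case follows from $\Pi(s_0)\ge C^{-k}$. To see this bound, place every location near a prescribed true atom, using each atom at least once. This has probability at least $C^{-k}$. The cell masses are then Dirichlet with parameters between $c$ and $Ck$, so their density near $(p_i^0)$ is at least $C^{-k}$.

By (6) and lemma 2, $l_n\ge-C_1k$ on $\{\ell\le r\}$ with probability close to 1 when $C_1$ is large. If $k\to\infty$, this probability tends to 1 for a fixed $C_1$. On this event $\int e^{l_n}d\pi\ge e^{-C_1k}\Pi(r)$.

Consider the test that rejects when $\max_l|(\mathbb P_n-F_0)\chi_l|>cMr$, with $c$ small. By (5) and Hoeffding's inequality, its level is at most $Ce^{-cM^2k}$. Its type II error at $G\notin U_M$ is at most $e^{-cn\|G-G_0\|_*^2}$. Summing over shells and using (8), the contribution of the above event to $\bar P_n(U_M^{\mathrm c})$ is at most
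$$Ce^{-cM^2k}+e^{C_1k}\sum_{t\ge M}e^{-ct^2k}(Ct)^{Ck}.$$
Both claims follow. ∎

From now on $k\to\infty$. By passing to subsequences we may assume that the convergences in probability in lemmas 2 and 3 hold almost surely, for the models with $k$ and with $k-1$ components. We fix such a data sequence and write $P^\pi$ and $E^\pi$ for the posterior. All constants below are non-random, so the bounds pass to $\bar P_n$ by Fatou's lemma. The symbols $M'$ and $M''$ denote sufficiently large constants.

### A.3. Splitting and merging: lower bounds on $W$

Let
$$Q_k(d\theta)=e^{l_n(G)}\prod_jp_j^{\alpha-1}h(\gamma_j)\,dp\,d\gamma ,$$
with total mass $Z_k$, and set $h=0$ outside $\Gamma$.

A *pair* is a couple of labels $(a,j)$ with $p_j<p_a$. Merging it replaces the two components by one of weight $\bar p=p_a+p_j$ at their barycentre $\bar\gamma$. Call the result $\bar\theta$, with mixing measure $\bar G$, and put
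$$p=p_j,\qquad\xi=\gamma_j-\bar\gamma,\qquad\mathcal E=\lambda p|\xi|^2,\qquad\Delta=l_n(G)-l_n(\bar G).$$
Then $\gamma_a=\bar\gamma-p\xi/(\bar p-p)$. Let $F(\theta;a,j)\ge0$ be invariant under relabelling. A change of variables gives

$$\int\sum_{\text{pairs}}F\,dQ_k=k\int\sum_{(\bar p,\bar\gamma)\in\bar\theta}\int_0^{\bar p/2}\!\!\int F\,J\,e^{\Delta}\,p^{\alpha-1}h(\bar\gamma+\xi)\,d\xi\,dp\;Q_{k-1}(d\bar\theta).\tag{9}$$

Here $J=(1-p/\bar p)^{\alpha-1-d}h(\gamma_a)/h(\bar\gamma)$, which lies between two positive constants when $\gamma_a\in\Gamma$.

Merging preserves mass and mean, so $\|G-\bar G\|_*\le C\mathcal E/\lambda=Cr\mathcal E/k$. Hence, if $\mathcal E=O(k)$ and one of $G,\bar G$ is in $U_M$, then both are in some $U_{M'}$, and $|\Delta|\le C\mathcal E$ by (6). For a pair in a common cell,

$$\mathcal E\le2\lambda p_j(\rho_j^2+\rho_a^2)\le2\lambda(p_j\rho_j^2+p_a\rho_a^2).\tag{10}$$

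Let $\mu$ be the probability measure $\sigma^{-1}p^{\alpha-1}(1+\lambda p)^{-d/2}dp$ on $(0,1)$. The normalizing constant $\sigma$ has order $\lambda^{-\alpha}$, $\lambda^{-d/2}\log\lambda$ or $\lambda^{-d/2}$ according as $\beta$ is positive, zero or negative. Put $\varphi_w(p)=1\wedge(p/w)$. For $2/\lambda\le w\le1$, direct integration gives

$$\mu\varphi_w\asymp\begin{cases}1,&\beta<0,\\ \{1+\log(1/w)\}/\log\lambda,&\beta=0,\\(\lambda w)^{-\beta},&0<\beta<1,\\ \log(\lambda w)/(\lambda w),&\beta=1,\\1/(\lambda w),&\beta>1.\end{cases}\tag{11}$$

*Removing a component.* Let $A$ be either $\{W\le w\}$ with $w\le1/2$, or $\{p_{(1)}\ge\varepsilon\}$. Both events are preserved by merging.

On $U_M$ we have $\sum_j\lambda p_j\rho_j^2\le Ck$, so at least $k/2$ labels satisfy $\lambda p_j\rho_j^2\le2C$. At least $k/(2k_0)$ of them share a cell. By (10) there are at least $ck^2$ pairs with $\mathcal E\le T$, for a constant $T$.

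Apply (9) to $F=1\{\theta\in A\cap U_M,\ \mathcal E\le T\}$. The admissible $\xi$ fill a volume of at most $C(1+\lambda p)^{-d/2}$, so each inner integral is at most $C\sigma$. Dividing by $k^2$ gives

$$Q_k(A\cap U_M)\le C\sigma\,Q_{k-1}(A\cap U_{M'}).\tag{12}$$

*Inserting a component.* Apply (9) to $F=p_a\varphi_w(p_j)1\{\bar\theta\in A\}$, taking $w=1$ for the second event. For the second event $\sum F\le1$. For the first, $\sum F\le k_0+2$, because $\bar\theta\in A$ implies that all but $k_0+1$ components of $\theta$ have total weight at most $w$.

Every $\bar\theta\in A\cap U_{M'}$ has a component of weight at least $\varepsilon$, where $\varepsilon=1/(2k_0)$ for the first event. For large $n$ this component lies in $N$. On the right of (9), keep only its splits with $p<\varepsilon/2$, $|\xi|\le\delta$ and $\mathcal E\le1$. For these $\Delta\ge-C$, and $\xi$ fills a volume of at least $c(1+\lambda p)^{-d/2}$. Rescaling $p$ shows that $\int_0^{\varepsilon/2}\varphi_w\,d\mu\ge c_\varepsilon\,\mu\varphi_w$. Thus
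$$Z_k\ge c_\varepsilon\,k\,\sigma\,\mu\varphi_w\;Q_{k-1}(A\cap U_{M'}).$$
Together with (12), this yields

$$P^\pi(W\le w)\le\frac{C}{k\,\mu\varphi_w}+o(1),\qquad P^\pi(p_{(1)}\ge\varepsilon)\le\frac{C_\varepsilon}{k\,\mu\varphi_1}+o(1).\tag{13}$$

By (11), $k\mu\varphi_1$ has the order of a positive power of $k/k_n^*$. If $\liminf k/k_n^*>0$, then $\liminf_nk\mu\varphi_w\to\infty$ as $w\downarrow0$. This proves part (a) for $k=o(n)$.

In the setting of part (b), take $w=w_n/T$ if $\beta>0$, and $w=\lambda^{-T/k}$ if $\beta=0$. Then $\liminf_nk\mu\varphi_w\to\infty$ as $T\to\infty$. This proves the lower bounds on $W$ in part (b).

*The case $k\ge cn$.* Under the prior, $G(N_i)$ has mean $\int_{N_i}h>0$ and variance $O(1/k)$. So $f_G\ge c\underline f\ge cf_0/B$ with prior probability at least $1/2$, and $\int e^{l_n}d\pi\ge e^{-Cn}$ with probability tending to 1. A union bound over the labels of the $k_0$ largest weights, together with the beta distribution of the remaining mass, gives $\pi(W\le w)\le k^Cw^{\alpha k/2}$. Hence
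$$\bar P_n(W\le w)\le o(1)+e^{Cn}k^Cw^{\alpha k/2}\to0$$
for a small fixed $w$. This completes part (a).

### A.4. The limiting direction

In this section $0<\alpha<d/2$. Every $v\in\mathcal C$ satisfies $G_0\psi_v=0$, so $\psi_v$ and its gradient vanish at the true atoms. Put $I(v)=\int\psi_v^{-\alpha}h\,d\gamma$.

**Lemma 4.** The functional (3) has a unique minimizer $v_*$, and $\|v_*\|^2=\alpha$. With $\nu(d\gamma)=\alpha I(v_*)^{-1}\psi_*^{-\alpha-1}h\,d\gamma$,

$$\langle v_*,v\rangle\ge\int\psi_v\,d\nu\qquad\text{for all }v\in\mathcal C.\tag{14}$$

Moreover $\int\rho^2d\nu<\infty$, and condition (H) holds if $\beta\le3/4$.

*Proof.* The function $\log I$ is convex by Hölder's inequality and lower semicontinuous by Fatou's lemma. Also $I(v)\ge c\|v\|^{-\alpha}$, and $I(v_\circ)<\infty$ because $2\alpha<d$. So $\Phi$ is proper, coercive, lower semicontinuous and strictly convex on the closed convex cone $\mathcal C$. It therefore has a unique minimizer. Differentiating $\Phi(tv_*)$ at $t=1$ gives $\|v_*\|^2=\alpha$.

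For $v\in\mathcal C$, the quotient $\{I(v_*)-I(v_*+tv)\}/t$ increases to $\alpha\int\psi_v\psi_*^{-\alpha-1}h$ as $t\downarrow0$. Minimality gives (14). Taking $v=v_\circ$ gives $\int\rho^2d\nu<\infty$.

Suppose that $H_ie=0$ for a unit vector $e$. Since $\psi_*\ge0$, its third derivative at $\gamma_i^0$ in direction $e$ vanishes too. Hence $\psi_*(\gamma_i^0+te+\zeta)\le Ct^4$ for small $t$ and all $\zeta\perp e$ with $|\zeta|\le t^2$. Therefore
$$\int\rho^2d\nu\ge c\int_0^ct^{2-4(\alpha+1)+2(d-1)}dt=c\int_0^ct^{4\beta-4}dt .$$
This is infinite if $\beta\le3/4$, a contradiction. ∎

**Lemma 5.** There is a sequence $\varepsilon_n\to0$ such that $P^\pi(\mathcal G_n)\to1$, where
$$\mathcal G_n=\{G\in U_M:\ \|u_G-v_*\|\le\varepsilon_n,\ \max_j\lambda p_j\psi_*(\gamma_j)\le\varepsilon_nk\}.$$

*Proof.* Put $\Xi=e^{k\alpha/2}r^D(z\lambda^{-\alpha})^{k-k_0}$. We show that, for fixed $\varepsilon$, the part of $U_M$ on which either inequality fails has $Q_k$-mass at most $\Xi e^{-c_\varepsilon k}$. We then show that $Z_k\ge\Xi e^{-o(k)}$.

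*Upper bound.* Since $k\langle u_G,v_*\rangle=\lambda G\psi_*$, expansion (7) reads
$$l_n(G)=\frac{k\alpha}2-\frac k2\|u_G-v_*\|^2-\sum_j\lambda p_j\psi_*(\gamma_j)+o(k).$$
On $U_M$, each $N_i$ contains a component of weight at least $c/k$. Choose one for each $i$, in at most $k^{k_0}$ ways, and call these the anchors.

Given the other components, the constraint $\ell(G)\le Cr$ confines the anchor weights to a set of volume $Cr^{k_0-1}$. It then confines each anchor location to a ball of radius $Ckr$. So the anchors contribute at most $k^Cr^D$. Each other component contributes at most
$$\int_\Gamma\int_0^\infty p^{\alpha-1}e^{-\lambda p\psi_*}h\,dp\,d\gamma=z\lambda^{-\alpha}.$$
Thus the part of $U_M$ where $\|u_G-v_*\|>\varepsilon$ has mass at most $\Xi e^{-k\varepsilon^2/2+o(k)}$.

If $\lambda p_j\psi_*(\gamma_j)>\varepsilon k$ for some $j$, bound the corresponding factor by $e^{-\varepsilon k/2}e^{-\lambda p_j\psi_*(\gamma_j)/2}$. The same integration gives mass at most $\Xi e^{-\varepsilon k/2+o(k)}$.

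*Lower bound.* For $\gamma\in V_i$ let
$$R_\gamma=\{g_\gamma-g_{\gamma_i^0}-(\gamma-\gamma_i^0)^{\mathrm T}\nabla g_{\gamma_i^0}\}/f_0 .$$
Then $F_0(R_\gamma)=0$, $\|R_\gamma\|\le C\rho(\gamma)^2$, and $\langle R_\gamma,v\rangle=\psi_v(\gamma)$ for $v\in\mathcal C$. Hence $\bar R=\int R_\gamma\,d\nu$ exists, and (14) says that $\langle v_*-\bar R,v\rangle\ge0$ on $\mathcal C$.

Within the centred functions, $\mathcal C$ is the dual cone of $\{g_\gamma/f_0-1:\gamma\in\Gamma\}$. Fix $\eta\in(0,1)$. By the bipolar theorem there are $c_l>0$ and $\zeta_l\in\Gamma$, $l\le L$, such that
$$\Big\|v_*-\bar R-\sum_{l\le L}c_l(g_{\zeta_l}/f_0-1)\Big\|<\eta .$$

Let $\tau(dt,d\gamma)=z^{-1}t^{\alpha-1}e^{-t\psi_*(\gamma)}h(\gamma)\,dt\,d\gamma$. Under this probability measure, $tR_\gamma$ has mean $\bar R$ and $t\psi_*(\gamma)$ has mean $\alpha$. We divide the labels into three groups.

(i) For $L$ special labels, let $(p_l/r,\gamma_l)$ range over a small fixed neighbourhood of $(c_l,\zeta_l)$. Their prior factors contribute at least $c_\eta r^{\alpha L}\ge c_\eta\lambda^{-\alpha L}$.

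(ii) For $k-k_0-L$ bulk labels put $t_j=\lambda p_j$, and require
$$t_j\le T,\qquad\Big\|\frac1k\sum_jt_jR_{\gamma_j}-\bar R\Big\|\le\eta,\qquad\frac1k\sum_jt_j\psi_*(\gamma_j)\ge\alpha-\eta .$$
Take $T$ large and fixed. By the law of large numbers under $\tau(\cdot\mid t\le T)$, these conditions have probability at least $e^{-\eta k}$ under independent sampling from $\tau$. The prior factors of the bulk labels therefore contribute at least $(z\lambda^{-\alpha})^{k-k_0-L}e^{k(\alpha-2\eta)}$. Their total weight is at most $Tr$.

(iii) Let the $i$th of the remaining $k_0$ labels have weight and location within $\eta r$ of
$$\Big(1-\sum_{\text{special}}p_l\Big)p_i^0-\sum_{\text{bulk in }V_i}p_j\qquad\text{and}\qquad\gamma_i^0-\frac1{p_i^0}\sum_{\text{bulk in }V_i}p_j(\gamma_j-\gamma_i^0).$$
These central values make the weights sum to 1. This group contributes at least $c_\eta r^D$.

On the set so defined, Taylor expansion gives, in $L^2(F_0)$,
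$$u_G=\frac1k\sum_{\text{bulk}}t_jR_{\gamma_j}+\sum_{\text{special}}\frac{p_l}r\Big(\frac{g_{\gamma_l}}{f_0}-1\Big)+O(\eta)+o(1)=v_*+O(\eta).$$
So $G\in U_{M'}$, and $l_n(G)\ge-k\alpha/2-C\eta k$ by (7). Multiplying the contributions gives $Z_k\ge\Xi e^{-C\eta k}$ for large $n$, with $C$ independent of $\eta$. ∎

### A.5. Upper bounds under condition (H)

Let $\beta>0$ and assume condition (H). By lemma 4 this includes every $\beta\in(0,3/4]$.

We first show that $Z_k\ge c\sigma Z_{k-1}$. Apply (9) to $F=p_a$, for which $\sum F\le k$. If $\bar G\in U_M$, the components in $N$ of weight at least $1/(2k)$ have total weight at least $1/4$. Since $\lambda/k\to\infty$, each of them admits all splits with $p\le1/\lambda$ and $|\xi|\le\delta$, and these have $\Delta\ge-C$. Hence $kZ_k\ge ck\lambda^{-\alpha}Z_{k-1}$, as claimed.

For $\varphi\ge0$, let $S_\varphi=\sum p_a\varphi(p_j)$, the sum being over pairs that lie in a common $N_i$. On $\mathcal G_n$ these pairs have $\mathcal E=o(k)$, by (10) and the bound $\psi_*\ge c\rho^2$ on $N$. Every $G'$ on the segment from $\bar G$ to $G$ therefore has $u_{G'}=v_*+o(1)$. By (7), $\nabla^2\Psi_{G'}\succeq cI$ on $N$, and then (6) gives $\Delta\le-c\mathcal E$.

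The integral of $e^{-c\mathcal E}$ over bounded $\xi$ is at most $C(1+\lambda p)^{-d/2}$. Since also $\sum\bar p=1$, identity (9) yields

$$E^\pi(S_\varphi;\mathcal G_n)\le Ck\,\mu\varphi\;\sigma Z_{k-1}/Z_k\le Ck\,\mu\varphi.\tag{15}$$

Now let $k/k_n^*\to0$. Then $k\mu\varphi_1\to0$, so $S_{\varphi_1}\to0$ in posterior probability. Moreover
$$G(N_i)^2\le G(N_i)\max_{\gamma_j\in N_i}p_j+2S_{\varphi_1}.$$
Hence, with probability tending to 1, each $N_i$ contains a component of weight $p_i^0+o(1)$. We call these $k_0$ components the *leaders*. In particular $W\to0$.

The other components in $N$ satisfy $\sum_j\varphi_w(p_j)\le CS_{\varphi_w}$, and this sum is at least 1 if their total weight exceeds $w$. The components outside $N$ have total weight at most $Cr$. Markov's inequality gives

$$P^\pi(W>w+Cr)\le Ck\,\mu\varphi_w+o(1).\tag{16}$$

Take $w=Tw_n$, note that $r\le w_n$, and use (11). This proves the upper bound on $W$ in part (b) for $\beta>0$.

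### A.6. Upper bounds without condition (H)

This section treats $\beta=0$ and part (c). In (9), replace $\xi$ by
$$y=\{\lambda p\bar p/(\bar p-p)\}^{1/2}\xi ,$$
so that $\mathcal E\le|y|^2\le2\mathcal E$. Every pair counted by $S_\varphi$ on $U_M$ satisfies
$$\bar G\in U_{M'},\qquad\bar\gamma\in N,\qquad|y|^2\le M'k .$$
Fix $\bar\theta$, one of its components and $y$, subject to these three conditions. Write $G_{p,y}$ for the split measure and put $b=(1+|y|^4)/(\delta^2\lambda)$.

For $b\le p<\bar p/2$ we have $|\xi|\le\delta$ and $\lambda p|\xi|^4\le1$. So both new components lie in one cell, and $G_{p,\pm y}\in U_{M''}$. Their second and third moments about $\bar\gamma$ are
$$\frac{y^{\otimes2}}\lambda\qquad\text{and}\qquad\frac{\bar p-2p}{\{p\bar p(\bar p-p)\}^{1/2}}\,\frac{y^{\otimes3}}{\lambda^{3/2}},$$
and their fourth absolute moment is at most $2/\lambda$.

The coefficient of the third moment is positive and decreasing in $p$. For $b\le p<p'<\bar p/2$, some convex combination $G'$ of $G_{p,y}$ and $G_{p,-y}$ therefore matches $G_{p',y}$ through order 3. By (6) and the bound on $\|\Psi\|_{(4)}$, we have $|l_n(G_{p',y})-l_n(G')|\le C$.

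The measures $G_{p,y}$ and $G_{p,-y}$ match through order 2. Along the segment joining them, the second derivative of $l_n$ is therefore bounded in modulus by
$$Cn(p|\xi|^3)^2\,\mathbb P_n(B^2)\le C(\mathcal E/k)\,\lambda p|\xi|^4\le C .$$
Hence $l_n(G')\le\max_\pm l_n(G_{p,\pm y})+C$. It follows that $\Lambda(p)=\sum_\pm e^{l_n(G_{p,\pm y})}$ satisfies $\Lambda(p')\le C\Lambda(p)$. So $\Lambda$ is within a constant factor of a non-increasing function.

Now $d\xi\asymp(\lambda p)^{-d/2}dy$ and $p_a\asymp\bar p$. After adding the contributions of $y$ and $-y$, the measure that (9) puts on $p\in[b,\bar p/2)$ is comparable with a multiple of $p^{-1-\beta}\Lambda(p)\,dp$.

Let $\varphi\ge0$ be non-decreasing. Let $\tilde\varphi(b)$ be its mean under the density proportional to $p^{-1-\beta}$ on $[b,1]$, with $\tilde\varphi(b)=\varphi(1)$ if $b\ge1$. Reweighting by a non-increasing function can only lower this mean. So on $p\ge b$ we may replace $\varphi(p)$ by $C\tilde\varphi(b)$ inside the integral. On $p<b$ we have $\varphi(p)\le\tilde\varphi(b)$ directly. Reading (9) from right to left, we obtain

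$$E^\pi(S_\varphi;U_M)\le C\,E^\pi\Big(\sum p_a\tilde\varphi(b);\,U_{M''}\Big),\tag{17}$$

where the sum is over pairs in a common cell with $|y|^2\le M'k$.

*The case $\beta=0$, $k=o(\log n)$.* Here $b\le\lambda^{-1/2}$ for large $n$, so $\tilde\varphi(b)\le\tilde\varphi(\lambda^{-1/2})\le C\mu\varphi$. Thus (15) holds for non-decreasing $\varphi$, with $U_M$ in place of $\mathcal G_n$, and (16) follows as before. Take $w=\lambda^{-\varepsilon/k}$. Then $w\to0$, $r=o(w)$ and $\limsup_nk\mu\varphi_w\le C\varepsilon$. This completes the case $\beta=0$.

*Part (c).* For $\beta>1/2$ and $\varphi=\varphi_1$, we have $\tilde\varphi(b)\le Cb^{1/2}\le C(1+|y|^2)\lambda^{-1/2}$. By the first inequality in (10),
$$\sum p_a(1+|y|^2)\le k+8\lambda G\rho^2\le Ck .$$
So (17) gives $E^\pi(S_{\varphi_1};U_M)\le Ck\lambda^{-1/2}=C(k^3/n)^{1/4}\to0$. As in Section A.5, this implies $W\to0$.

### A.7. The stable limit

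Let $0<\beta<1$ and $k/k_n^*\to0$, and assume condition (H). Then $\lambda w_n=k^{1/\beta}$, and $Y=W/w_n$ is tight. Let $\mathcal L_k(s)$ and $\mathcal L_{k-1}(s)$ be the posterior means of $e^{-sY}$ in the models with $k$ and $k-1$ components. Put $\omega_n=z\lambda^{-\alpha}Z_{k-1}/Z_k$, which is bounded by Section A.5.

We apply (9) to pairs subject to three restrictions:

* $\|u_{\bar G}-v_*\|\le\varepsilon_n'$ and $W(\bar\theta)\le\varepsilon_n'$;
* the component that is split is a leader of $\bar\theta$, and $\gamma_j$ lies in its cell;
* $\mathcal E\le\varepsilon_n'k$.

Let $\varepsilon_n'\to0$ slowly enough. The first restriction then has probability tending to 1 in the model with $k-1$ components. In the model with $k$ components, consider the pairs formed by a leader and another component $j$ of its cell with $\gamma_j\in N$ or $\lambda p_j\le T$, for fixed $T$. By lemma 5, with probability tending to 1 all of these satisfy the restrictions.

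For restricted pairs with $p=O(w_n)$ we have, uniformly,
$$J\to1,\qquad\bar\gamma\to\gamma_i^0,\qquad Y(\theta)=Y(\bar\theta)+p/w_n,\qquad\Delta=-\lambda(G-\bar G)\psi_*+o(\mathcal E).$$
For both choices of $F$ below, $\sum F$ is bounded, by $1$ and $1/s$ respectively. Events of vanishing probability may therefore be ignored.

First take $F=k^{-1}e^{-sY}1\{\lambda p\le T\}$. Here $\Delta=-\lambda p\psi_*(\gamma_j)+o(1)$. After division by $Z_k$, the right side of (9) is
$$\omega_n\,\tau(t\le T)\,\mathcal L_{k-1}(s)+o(1).$$
The expected fraction of labels with $\lambda p_j>T$ is $O(T^{-\beta})+o(1)$. This follows from (15) inside $N$ and from $G(N^{\mathrm c})\le Cr$ outside $N$. Letting $T\to\infty$ gives

$$\mathcal L_k(s)-\omega_n\mathcal L_{k-1}(s)\to0.\tag{18}$$

Next take $F=(p/w_n)e^{-sY}1\{1/T\le p/w_n\le T,\ \gamma_j\in N\}$. Now $\lambda p\to\infty$ and $\Delta\le-c\mathcal E$. Rescaling $\xi$ by $(\lambda p)^{1/2}$ and using dominated convergence, we find
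$$\int e^\Delta h(\bar\gamma+\xi)\,d\xi=\{1+o(1)\}\,\frac{h(\gamma_i^0)}{(\det H_i)^{1/2}}\Big(\frac{2\pi}{\lambda p}\Big)^{d/2}.$$
Let $Y_T$ be the part of $Y$ that comes from components in $N$ with $p_j/w_n\in[1/T,T]$. Since $k(\lambda w_n)^{-\beta}=1$, identities (9) and (18) give
$$E^\pi(Y_Te^{-sY})=\mathcal L_k(s)\,K\int_{1/T}^Tt^{-\beta}e^{-st}dt+o(1).$$

The difference $Y-Y_T$ tends to 0 in probability as $n\to\infty$ and then $T\to\infty$. Indeed, the components outside $N$ contribute $O(r/w_n)=o(1)$. The small components in $N$ contribute $O(T^{\beta-1})$ in mean, by (15). Large components occur only if $Y>T$.

Every limit point $\mathcal L$ of $\mathcal L_k$ therefore satisfies
$$-\mathcal L'(s)=\mathcal L(s)\,K\int_0^\infty t^{-\beta}e^{-st}dt,\qquad\mathcal L(0+)=1 .$$
The only solution is the right side of (4). This completes the proof of theorem 1. ∎

## Appendix B: Proof of theorem 2

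Here $r\asymp1/\lambda\asymp n^{-1/2}$. Fix $\eta>0$. By lemmas 2 and 3 there are a large $M$ and sets of data, of probability at least $1-\eta$, on which $P^\pi(U_M)\ge1-\eta$ and $\|\Psi_G\|_{(4)}$ is bounded on each $U_{M'}$. We work on these sets. By (6), $|l_n|\le C$ on $U_M$, so there the posterior is at most $C\pi(\cdot)/\pi(U_M)$. Let $\sigma_j$ and $\mu_j$ be the $\sigma$ and $\mu$ of Section A.3 with $\alpha=\alpha_j$.

*Orders of the weights.* This step refines the prior mass calculation of Rousseau and Mengersen (2011). We first show that
$$\pi(U_M)\ge cr^D\prod_{j>k_0}\sigma_j .$$
Give each label $j>k_0$ a weight below a small constant and a location in $N_1$ with $\lambda p_j\rho_j^2\le1$. For $2\le i\le k_0$, take $(p_i,\gamma_i)$ within $r$ of $(p_i^0,\gamma_i^0)$. Take $\gamma_1$ within $r$ of $\gamma_1^0-\sum_{j>k_0}p_j(\gamma_j-\gamma_1^0)/p_1$. Then $\rho_1=O(\lambda^{-1/2})$ and $\ell(G)\le Cr$, which gives the bound.

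Conversely, on $U_M$ the heaviest component of each $N_i$ has weight at least $c$. Let $\mathcal A$ be the set of their labels. Given the other components, their parameters lie in a set of volume $Cr^D$. Each other location lies in a set of volume $C(1+\lambda p_j)^{-d/2}$. So on the part of $U_M$ with a given $\mathcal A$, the posterior law of $(p_j)_{j\notin\mathcal A}$ is bounded by
$$C\,\frac{\prod_{j\notin\mathcal A}\sigma_j}{\prod_{j>k_0}\sigma_j}\;\bigotimes_{j\notin\mathcal A}\mu_j .$$

The ratio is at most 1, because $\sigma_j$ decreases as $\alpha_j$ increases. It tends to 0 unless the labels outside $\mathcal A$ have as many parameters above, equal to and below $d/2$ as the labels $j>k_0$. Under $\mu_j$:

* $1/p$ is tight if $\alpha_j>d/2$;
* $\lambda p$ and $1/(\lambda p)$ are tight if $\alpha_j<d/2$;
* $-\log p/\log\lambda$ is asymptotically uniform on $(0,1)$ if $\alpha_j=d/2$.

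Parts (a) and (b) follow.

*The law of the exponents.* Call a weight heavy if it is at least $\varepsilon$, light if it is at most $1/(\varepsilon\lambda)$, and intermediate if it lies in $I_n=[\lambda^{-1+\varepsilon},\lambda^{-\varepsilon}]$. For small $\varepsilon$, the preceding bound shows that the following holds outside an event of posterior probability $2\eta+o(1)$. The measure $G$ is in $U_M$, every weight is of one of the three kinds, and each cell has a heavy component. The set $S$ of labels with intermediate weights has $m$ elements, all with $\alpha_j=d/2$, and these weights occupy the ranks considered in part (c).

In each cell $V_i$, merge the members of $S$ into the heavy component with the lowest label, at their common barycentre $\bar\gamma_i$. For $j\in S$ in that cell, put $y_j=(\lambda p_j)^{1/2}(\gamma_j-\bar\gamma_i)$. Then $\bar G\in U_{M'}$ and $|y_j|\le M'$.

The event is therefore covered by finitely many sets, indexed by $S$, the cells of its members and the receiving labels. In the coordinates $(\bar\theta,y,(p_j)_{j\in S})$, each of them has the product form
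$$\bar\Theta\times\{|y_j|\le M',\ j\in S\}\times I_n^S .$$
Here $\bar\Theta$ consists of the configurations in $U_{M'}$ that have only heavy and light weights and have the prescribed receiving labels. For large $n$ these sets are disjoint, since their indices can be read from $\theta$.

On each set, $|\gamma_j-\bar\gamma_i|\le M'\lambda^{-\varepsilon/2}$ for $j\in S$. A receiving component differs from the merged one by $o(1)$ in weight and by $o(\lambda^{-1/2})$ in location. Since $\alpha_j=d/2$ on $S$, the prior density in the new coordinates is $\{1+o(1)\}\prod_{j\in S}p_j^{-1}$ times a function of $\bar\theta$. Also, with $i(j)$ the cell of $j$,
$$\lambda(G-\bar G)\varphi=\frac12\sum_{j\in S}y_j^{\mathrm T}\nabla^2\varphi(\bar\gamma_{i(j)})y_j+o(\|\varphi\|_{(3)}).$$
By (6), $l_n$ therefore changes by $o(1)$ when the $p_j$ vary with $(\bar\theta,y)$ fixed.

Conditionally on each set, the variables $-\log p_j/\log\lambda$, $j\in S$, are thus asymptotically independent and uniform on $[\varepsilon,1-\varepsilon]$. Since $\log\lambda\sim\frac12\log n$, letting $\eta$ and $\varepsilon$ tend to 0 proves part (c). ∎
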